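\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SO}{SO}
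\DeclareMathOperator{\Ort}{O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Aut}{Aut}

\title[Spectral determination in fixed dimension]{Multigraphs with loops on a fixed number $n\geq 3$ of vertices are determined by their spectrum with positive probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 15B36, 05C50, 11C20, 11R29, 11E12}
\keywords{Cospectral, random integral matrix, multigraph, narrow class group, unimodular lattice, Kneser neighbor}

\begin{document}
\begin{abstract}
Fix $n\geq 3$ and consider a random symmetric $n\times n$ matrix with entries uniform on $\{1,\ldots,k\}$. We prove that, with probability bounded away from zero as $k\to\infty$, its spectrum determines it up to permutation among all symmetric matrices of nonnegative integers. Nothing is assumed about the denominator or the field of definition of the conjugating orthogonal matrix. The statement is false for $n=2$.

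As an application, for fixed $n\geq 3$ these matrices have on the order of $k^{n(n+1)/2}$ different spectra. The proof uses an obstruction in the narrow class group to find many spectra for which all cospectrality comes from rational similitudes, and then isolates one matrix using the equidistribution of Kneser neighbors.
\end{abstract}
\maketitle

\section{Introduction}
How much of an object can be recovered from its eigenvalues? For planar domains this is Kac's question about hearing the shape of a drum \cite{kac}. For discrete objects, one expects that typically everything can be recovered. Haemers' conjecture states that almost every graph is the only graph with its adjacency spectrum \cite{vandam}, and Vu has made the corresponding conjecture for symmetric matrices with entries $\pm1$ \cite{vu}. As far as we know, neither has been established even with ``almost every'' weakened to ``a positive proportion''.

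Two real symmetric matrices $X$ and $Y$ are cospectral exactly when $Y=Q^\T XQ$ for an orthogonal matrix $Q$. Progress for dense random matrices has come from restricting $Q$, for example to rational matrices with a bounded denominator \cite{wangzhao} or to matrices fixing the all-ones vector \cite{xiang}.

Van Werde \cite{vw-exact} recently studied the problem in a different regime, where the dimension $n$ is fixed and the entries are uniform on $\{1,\ldots,k\}$ with $k$ large. He found the exact probability that $Q^\T XQ$ is integral for a fixed $Q$ over a number field. For $n\leq 3$ he deduced that, with probability bounded away from zero, no rational $Q$ with bounded denominator produces a nontrivial cospectral mate. The gap between such statements and determination by the spectrum is that a mate may require a matrix $Q$ whose denominator and field of definition both depend on $X$.

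We close this gap, in every dimension $n\geq 3$, for mates with nonnegative entries. Theorem \ref{thm:main} shows that with probability bounded away from zero, \emph{no} orthogonal matrix produces a nontrivial mate of this kind. Symmetric matrices of nonnegative integers are the adjacency matrices of multigraphs with loops, so this is the positive proportion form of Haemers' conjecture for such multigraphs on a fixed number of vertices.

\subsubsection*{Outline}
The results are stated in Sections \ref{sec:results} and \ref{sec:application}, and earlier work is discussed in Section \ref{sec:related}. Section \ref{sec:reduction} contains the arithmetic part of the argument and Section \ref{sec:proof} completes the proof of the main theorems. The remaining statements are proved in Section \ref{sec:other}. One counting lemma is proved in Appendix \ref{apx}.

\subsection{Main result}\label{sec:results}
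A \emph{uniform random symmetric matrix on a finite set $S$} is one whose entries on and above the diagonal are independent and uniform on $S$.

\begin{theorem}\label{thm:main}
Fix $n\geq 3$. There exist $c_n>0$ and a finite set $\Gamma_n$ of real orthogonal matrices, all rational if $n$ is odd, such that the following holds for all sufficiently large $k$. With probability at least $c_n$, a uniform random symmetric $n\times n$ matrix $X$ on $\{1,\ldots,k\}$ has both of these properties:
\begin{enumerate}
\item Every symmetric matrix of nonnegative integers that is cospectral with $X$ equals $P^\T XP$ for a permutation matrix $P$.
\item Every symmetric integer matrix that is cospectral with $X$ equals $Q^\T XQ$ for some $Q\in\Gamma_n$.
\end{enumerate}
\end{theorem}

The second property covers mates with negative entries. Their number is bounded in terms of $n$, and for odd $n$ they all come from rational orthogonal matrices of bounded denominator. There is also a version for signed entries. As in Vu's conjecture, the mates are taken from the same ensemble.

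\begin{theorem}\label{thm:signed}
Fix $n\geq 3$ and let $X$ be a uniform random symmetric $n\times n$ matrix on $\{-k,\ldots,k\}$. With probability bounded away from zero as $k\to\infty$, every symmetric matrix with entries in $\{-k,\ldots,k\}$ that is cospectral with $X$ is conjugate to $X$ by a signed permutation.
\end{theorem}

The assumption $n\geq 3$ cannot be weakened to $n\geq 2$. This contrasts with the result of \cite{vw-exact} on rational mates of bounded denominator, which does hold for $n=2$.

\begin{proposition}\label{prop:two}
Let $X$ be a uniform random symmetric $2\times2$ matrix on $\{1,\ldots,k\}$. With probability tending to one, $X$ is cospectral with a symmetric matrix with entries in $\{1,\ldots,k\}$ that is not conjugate to $X$ by a signed permutation.
\end{proposition}

Here is the idea behind Theorem \ref{thm:main}. For an irreducible, totally real polynomial $f$ with squarefree discriminant, the self-adjoint operators with characteristic polynomial $f$ on positive definite unimodular lattices are governed by the narrow class group $\Cl^+$ of $\Q[x]/(f)$. Either an obstruction in $\Cl^+$ rules them out, or there are exactly $\#\Cl^+[2]$ of them. One would therefore like to show that $\Cl^+[2]$ is often trivial. A first moment estimate falls just short of this: for odd $n$, the known bound on the average of $\#\Cl^+[2]$ is $2+2^{-(n-1)/2}$ \cite{siad}, whereas an average below $2$ would be needed.

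We make use of the \emph{obstructed} polynomials instead. Allowing a suitable bounded denominator $m$ removes the obstruction, but forces every solution to be ramified at the primes dividing $m$. Each of these primes then imposes a Hasse invariant condition, and we choose the primes so that these conditions leave exactly one solution up to rational similitude. Multiplying by $m$ costs only a constant factor in density. Finally, we add a multiple of the identity so that just one of the remaining matrices is nonnegative.

\begin{remark}
The constant $c_n$ from the proof is very small and we have not computed it. The loops are used in an essential way, so the theorem says nothing about simple graphs. The sign condition on the mates in (1) is also used. We do not prove that $\Gamma_n$ in (2) can be taken to be the signed permutations.
\end{remark}

\subsection{Application to the number of spectra}\label{sec:application}
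Give $f=x^n+a_1x^{n-1}+\cdots+a_n$ the height $H(f)=\max_i|a_i|^{1/i}$. The number of monic integer polynomials of height $O(k)$ has order $k^{n(n+1)/2}$, and so does the number of symmetric integer matrices with entries $O(k)$. The characteristic polynomial thus maps between two sets of comparable size, and it is natural to ask how large its image is.

\begin{corollary}\label{cor:spectra}
Fix $n\geq 3$. The symmetric $n\times n$ matrices with entries in $\{1,\ldots,k\}$ have $\Theta(k^{n(n+1)/2})$ different spectra. In particular, among monic integer polynomials of degree $n$ ordered by height, the characteristic polynomials of symmetric integer matrices have positive lower density.
\end{corollary}

\subsection{Related work}\label{sec:related}
The closest work is that of Van Werde \cite{vw-exact}. He conjectured that in every fixed dimension the probability of having an integral mate through a rational $Q$ of arbitrary denominator greater than one stays bounded away from one \cite[Conjecture 1.9]{vw-exact}. Theorem \ref{thm:main} drops the rationality of $Q$. It is not a proof of that conjecture, which also counts mates with negative entries. Sufficient conditions that exclude mates over $\Q$ are due to Wang and Yu \cite{wangyu}, and their frequency is studied in \cite{lvov}. Van Werde \cite{vw-field} extended these conditions to a fixed number field and explained why they break down for fields that depend on the matrix. To our knowledge, Theorem \ref{thm:main} and Corollary \ref{cor:spectra} are new for every $n\geq 3$.

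For simple graphs with $n\to\infty$, Koval and Kwan \cite{koval} constructed exponentially many graphs that are determined by their spectrum. Xiang \cite{xiang} recently proved that almost all graphs are determined by the spectrum together with the spectrum of the complement. That additional information typically forces $Q$ to be rational. The number of characteristic polynomials of integer matrices without a symmetry constraint is considered in \cite{abrams,merai}.

Several of our tools are standard. The description of symmetric matrices by twisted trace forms is classical; see \cite{bender,estes} and, in the language of orbits, \cite{bg,wood}. The groups $W$, $S$ and $T$ below are those of the usual Selmer group approach to narrow class groups \cite{dummit}. Reducing a Selmer group by changing local conditions at well-chosen primes is a method used, for instance, by Mazur and Rubin \cite{mazur}. We need these primes to be bounded independently of the field. For this we use an orbit count of the kind developed by Bhargava and Gross \cite{bg}, Shankar and Wang \cite{sw}, and Siad \cite{siad}, for which Appendix \ref{apx} gives a direct proof. Beyond classical results, we rely on the squarefree sieve of Bhargava, Shankar and Wang \cite{bsw} and on the decay of Hecke operators \cite{gmo,lps}. For related statistics of Kneser neighbors, see Chenevier \cite{chenevier}.

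\section{Reduction to rational similitudes}\label{sec:reduction}
Fix $n\geq 3$ and put $N=n(n+1)/2$. We write $f_X$ for the characteristic polynomial of $X$. Constants implied by $O(\cdot)$, $\ll$ and $\asymp$ depend only on $n$. Estimates involving $k$ are asserted for $k$ sufficiently large in terms of all other parameters.

\subsection{A family of polynomials}\label{sec:family}
We define a set $\cF_v$ of monic polynomials of degree $n$ at every place $v$ of $\Q$. For a real symmetric matrix put
\[
\phi(X)=\frac1n\Tr(X)-\min_i X_{ii}\geq 0 .
\]
Given a set $D$ of ordered spectra, let $\Omega(\delta)$ consist of the $X\in\Sym_n(\R)$ with spectrum in $D$ and $\phi(X)\leq\delta$. Let $\Omega^+(\delta)$ be the subset where all off-diagonal entries are positive.

\begin{lemma}\label{lem:real}
There is a nonempty open box $D\subseteq\{-1<\lambda_1<\cdots<\lambda_n<1\}$ such that, for all $\lambda\in D$ and $0<\delta\leq1$, a Haar random orthogonal matrix $U$ satisfies $U^\T\diag(\lambda)U\in\Omega^+(\delta)$ with probability $\gg\delta^{n-1}$.
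\end{lemma}
\begin{proof}
Choose $X_0=U_0^\T\diag(\lambda_0)U_0$ with zero diagonal, positive off-diagonal entries and distinct eigenvalues in $(-1,1)$. A scaled and perturbed adjacency matrix of a path will do. Let $\Psi(\lambda,U)$ be the diagonal of $U^\T\diag(\lambda)U$ minus its mean, which takes values in a space of dimension $n-1$. An infinitesimal rotation in the coordinate plane $(i,j)$ moves the diagonal of $X_0$ in the direction $2(X_0)_{ij}(e_i-e_j)$. Hence $(\lambda,\Psi)$ extends to a system of local coordinates at $(\lambda_0,U_0)$. Since $\Psi(\lambda_0,U_0)=0$, any small enough box around $\lambda_0$ works.
\end{proof}

We fix this $D$ and let $\cF_\infty$ be the set of real polynomials with ordered roots in $D$.

The trace form of $\F_{2^n}$ is nondegenerate and not alternating, so it has an orthonormal basis. Thus some symmetric matrix over $\F_2$ has irreducible characteristic polynomial. Lift it to a matrix over $\Z_2$ that is self-adjoint for
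\[
A_0=\diag(-1,-1,1,\ldots,1).
\]
On self-adjoint matrices, the map $X\mapsto f_X$ is a submersion wherever $f_X$ is separable. So we can fix a nonempty compact open set $\cF_2$ of polynomials over $\Z_2$, all irreducible modulo $2$, each of which is the characteristic polynomial of an integral $A_0$-self-adjoint matrix.

The conditions at odd primes depend on a finite set $\cQ$ of odd primes, to be chosen in Section \ref{sec:proof}. For odd $p\notin\cQ$, let $\cF_p$ consist of the $f$ with $p^2\nmid\disc(f)$. For $q\in\cQ$, let $\cF_q$ consist of the
\begin{equation}\label{eq:Fq}
f=\bigl((x-a)^2-q^3u\bigr)h(x)\quad\text{with }u\in\Z_q^\times\text{ and }(x-a)h(x)\text{ separable mod }q .
\end{equation}
All these sets are compact and open. Put
\[
t=\#\cQ,\qquad \sigma=\prod_{q\in\cQ}\vol(\cF_q).
\]
Finally, $\cF(k)$ is the set of monic $f\in\Z[x]$ of degree $n$ with ordered roots in $kD$ and with $f\in\cF_p$ for all $p$. Its members are irreducible and totally real.

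By \cite{bsw} (Theorem 1.5 of the first arXiv version), the number of monic $f$ with $H(f)\ll k$ such that $p^2\mid\disc(f)$ for some prime $p>k^{1/4}$ is $o(k^N)$. Each smaller prime accounts for $O(k^N/p^2)$ polynomials. It follows that
\begin{equation}\label{eq:count}
\#\cF(k)\sim k^N\prod_v\vol(\cF_v)\asymp\sigma k^N .
\end{equation}
The asymptotic formula remains valid if finitely many $\cF_p$ are replaced by compact open subsets. Note that the implied constants do not depend on $\cQ$.

\subsection{Lattices with a self-adjoint operator}
A \emph{triple} $(\Lambda,b,X)$ over $\Z$ or $\Z_p$ consists of a free module of rank $n$, a unimodular symmetric bilinear form, and a self-adjoint endomorphism with separable characteristic polynomial $f$. Write $K=\Q[x]/(f)=\Q[\theta]$, or $K_p=\Q_p[x]/(f)$ in the local case. Then $\Lambda\otimes\Q$ is free of rank one over this algebra, with $\theta$ acting as $X$. After a generator is chosen, the form becomes
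\[
b_\alpha(x,y)=\Tr\bigl(\alpha xy/f'(\theta)\bigr)
\]
for an invertible $\alpha$. The element $\alpha$ is well defined modulo squares and is called the \emph{class}. It is defined in the same way for a self-adjoint operator on a rational quadratic space, and it determines that structure up to isomorphism. The automorphisms are the elements of square one in the algebra. By Euler's formulas, $\Tr(\theta^i/f'(\theta))$ is $0$ for $0\leq i\leq n-2$ and $1$ for $i=n-1$. Hence $\Z[\theta]$ is self-dual for $b_1$, and $b_\alpha$ has determinant $(-1)^{n(n-1)/2}\Nm(\alpha)$.

For odd $q$, two self-dual lattices are \emph{$q$-neighbors} if their intersection has index $q$ in each. The $q$-neighbors of $\Lambda$ correspond bijectively to the isotropic lines $\ell\subseteq\Lambda/q\Lambda$, the intersection being the preimage of $\ell^\perp$. They are permuted transitively by $\SO(\Lambda\otimes\Z_q)$; compare \cite[Section 4]{chenevier}.

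\begin{lemma}\label{lem:local}
Let $f\in\cF_p$ and $\alpha\in K_p^\times$. If $\alpha$ has odd valuation in some factor of $K_p$, then $(K_p,b_\alpha)$ has no self-dual $\theta$-stable lattice. Otherwise it has exactly one if $p\notin\cQ$, and exactly two if $p\in\cQ$. These two are $p$-neighbors.
\end{lemma}
\begin{proof}
If $p\notin\cQ$ then $\Z_p[\theta]$ is the maximal order. The stable lattices are the fractional ideals, and the dual of $\fa$ is $(\alpha\fa)^{-1}$. This gives the claim.

If $p=q\in\cQ$, then $\Z_q[\theta]$ is a product according to \eqref{eq:Fq}, and stable lattices split orthogonally. The factor belonging to $h$ is maximal, so it remains to treat the quadratic factor. Suppose it has a stable self-dual lattice, and put $Y=\theta-a$. In an orthogonal basis with norms $b_1,b_2\in\Z_q^\times$ we have $Y=\left(\begin{smallmatrix}x&b_2y\\ b_1y&-x\end{smallmatrix}\right)$ and $x^2+b_1b_2y^2=q^3u$. This has odd valuation, so $-b_1b_2$ is a square and the plane is hyperbolic.

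In a hyperbolic basis we have $Ye=se'$ and $Ye'=s'e$ with $ss'=q^3u$. The self-dual lattices of the plane are $\langle q^je,q^{-j}e'\rangle$ for $j\in\Z$, and such a lattice is stable exactly when $0\leq v_q(s)+2j\leq3$. This holds for two consecutive values of $j$. For one of them $v_q(s)+2j\in\{0,3\}$. That lattice is free over $\Z_q[Y]$, so the class is represented by a unit. Conversely, every unit of the ramified field $\Q_q(Y)$ is a square times some $\alpha\in\Z_q^\times$, and $\Z_q[Y]$ is self-dual for such $\alpha$.
\end{proof}

For $f\in\cF(k)$ define the finite group
\[
W=W_f=\{\alpha\in K^\times:\text{all valuations of }\alpha\text{ are even}\}/K^{\times2}.
\]
The only elements of square one in $K$ are $\pm1$. So by Lemma \ref{lem:local}, each $\alpha\in W$ is the class of exactly $2^t$ triples over $\Z$ up to isomorphism, and no other class occurs. All these lattices are odd, since modulo $2$ they become $\F_{2^n}$ with a form $\Tr(uxy)$, which is not alternating. Every rational prime has an unramified prime of $K$ above it, so the only elements of $W$ represented by rational numbers are $\pm1$.

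Let $r(f)$ be the number of $\alpha\in W$ for which $b_\alpha$ is positive definite, that is, for which $\alpha/f'(\theta)$ is totally positive.

\begin{lemma}\label{lem:moment}
A proportion at least $2^{1-n}-o(1)$ of the $f\in\cF(k)$ have $r(f)\leq1$. Moreover, for $q\in\cQ$ and any unimodular form of rank $n$ over $\Z_q$,
\begin{equation}\label{eq:qdensity}
\text{the integral self-adjoint $X$ with $f_X\in\cF_q$ have density at most }2\vol(\cF_q).
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega=\bigwedge_{i<j}(g^{-1}dg)_{ij}$ be the invariant volume form on $\SO_n$. Let $\omega_v$ be the volume of $\SO_n(\Z_v)$, where $\Z_\infty=\R$. The maps $(\lambda,g)\mapsto g\diag(\lambda)g^{-1}$ and $\lambda\mapsto\prod_i(x-\lambda_i)$ both have Jacobian $\pm\prod_{i<j}(\lambda_i-\lambda_j)$. Over an algebraic closure, every symmetric matrix with separable characteristic polynomial is in the image of the first map. So the quotient form $dX/df$ on a fiber of $X\mapsto f_X$ pulls back to $\pm\omega$ under orbit maps. Therefore
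\begin{equation}\label{eq:volume}
\vol\{X\in\Sym_n(\Z_v):f_X\in\cF_v\}=\omega_v\int_{\cF_v}\mu_v(f)\,df,\qquad \mu_v(f)=\sum\frac{2}{\#\Aut},
\end{equation}
where the sum is over the $\Ort_n(\Z_v)$-orbits with characteristic polynomial $f$. For odd $p$, any unimodular form $A$ becomes the standard one over an unramified extension. Hence \eqref{eq:volume} also holds for $A$, with $\omega_p$ replaced by $\#\SO(A)(\F_p)/p^{n(n-1)/2}\leq1$.

Clearly $\mu_\infty=2^{1-n}$. Let $p$ be odd and let $K_p$ have $s$ factors. There are $2^s$ classes of units, and each triple has $2^s$ automorphisms. Some factor is unramified, so exactly half of these classes give a prescribed determinant, and the determinant classifies unimodular forms over $\Z_p$. By Lemma \ref{lem:local}, $\mu_p=1$ for $p\notin\cQ$ and $\mu_q=2$ for $q\in\cQ$. This proves \eqref{eq:qdensity}.

The field $K_2$ is unramified of degree $n$. It has $2^{n+1}$ classes of units, of which $2^{n-1}$ give determinant one, and each triple has two automorphisms. By the choice of $\cF_2$, one of these classes gives the form $A_0$. This form is not isometric to the standard one, because the Hilbert symbol $(-1,-1)_2$ is $-1$. Thus $\mu_2\leq2^{n-1}-1$.

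Let $\Lambda_1,\ldots,\Lambda_h\subseteq\Q^n$ represent the positive definite odd unimodular lattices of rank $n$. They form one genus \cite{omeara}. The mass formula, in the form that $\SO_n$ has Tamagawa number two \cite{weil}, states that
\[
\sum_j\frac{2}{\#\Ort(\Lambda_j)}\prod_v\omega_v=2 .
\]
Counting positive definite triples gives
\[
2^t\sum_{f\in\cF(k)}r(f)=\sum_j\frac{2}{\#\Ort(\Lambda_j)}\#\{X\text{ self-adjoint on }\Lambda_j:f_X\in\cF(k)\}.
\]
The self-adjoint endomorphisms of $\Lambda_j$ form a lattice that is everywhere locally conjugate to $\Sym_n(\Z)$, so it has the same covolume and local densities. Impose finitely many of the local conditions, and then let their number grow. This bounds each count on the right by $(1+o(1))k^N$ times the product of the volumes \eqref{eq:volume}. By \eqref{eq:count}, the average of $r(f)$ is at most
\[
2\cdot2^{1-n}(2^{n-1}-1)+o(1)=2-2^{2-n}+o(1).
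\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Bounded auxiliary primes}
Call a prime $p>n$ with $p\equiv1\bmod4$ \emph{useful} for $f$ if $f\bmod p$ is a product of two distinct irreducible polynomials of degrees $2$ and $n-2$. Then $(p)=\fp\fp'$ in $K$, with these residue degrees. Represent $\alpha\in W$ by an element prime to $p$. Its norm is a square up to sign, so its quadratic residue symbols at $\fp$ and $\fp'$ agree. Write $\chi_p(\alpha)$ for the common value. This is a character of $W$ with $\chi_p(-1)=1$. If $p$ is not useful, put $\chi_p=0$.

\begin{lemma}\label{lem:charsum}
Let $\cP$ be a finite set of primes $p>n$ with $p\equiv1\bmod4$, disjoint from $\cQ$. Then
\[
\sum_{f\in\cF(k)}\ \sum_{\alpha\in W_f\setminus\{\pm1\}}\Bigl|\sum_{p\in\cP}\chi_p(\alpha)\Bigr|\ll\sqrt{\#\cP}\cdot\#\cF(k).
\]
\end{lemma}
The proof is in Appendix \ref{apx}.

\begin{corollary}\label{cor:cheb}
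There is a set $\cP$ as above, depending only on $n$, such that the following holds for every $\cQ$ disjoint from it. For all but a proportion $2^{-n-1}$ of the $f\in\cF(k)$, every character of $W_f/\{\pm1\}$ equals $\chi_p$ for a useful $p\in\cP$.
\end{corollary}
\begin{proof}
By \eqref{eq:count}, the primes of $\cP$ are useful with probability at least some $\kappa=\kappa(n)>0$, asymptotically independently. So at least $\kappa\#\cP/2$ of them are useful, outside a proportion $O(1/\#\cP)$ of the $f$. By Lemma \ref{lem:charsum}, the inner sum over $\alpha\neq\pm1$ is less than $\kappa\#\cP/2$, outside a proportion $O(1/\sqrt{\#\cP})$. For the remaining $f$ and any character $\psi$ of $W$ with $\psi(-1)=1$,
\[
\#W\cdot\#\{p\in\cP:\chi_p=\psi\}=\sum_{\alpha\in W}\psi(\alpha)\sum_{p\in\cP}\chi_p(\alpha)>0 .
\]
It suffices to take $\#\cP$ large.
\end{proof}

We fix this $\cP$ and put $m_0=\prod_{p\in\cP}p$. From now on $\cQ$ is disjoint from $\cP$. Note that $m_0$ depends only on $n$.

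\subsection{Rigid polynomials}
\begin{definition}\label{def:rigid}
Let $m$ be a positive divisor of $m_0$. A polynomial $f\in\cF(k)$ is \emph{$m$-rigid} if $m$ is coprime to $\disc(f)$ and the following hold.
\begin{enumerate}
\item[(R1)] There are a positive definite odd unimodular lattice $\Lambda$ and a self-adjoint operator $X$ on $\Lambda\otimes\Q$ with $f_X=f$ and $mX\Lambda\subseteq\Lambda$.
\item[(R2)] For any $X,Y\in m^{-1}\Sym_n(\Z)$ with $f_X=f_Y=f$, there is a rational matrix $G$ with $Y=G^{-1}XG$ and $G^\T G=cI$. Here $c$ is a positive divisor of $m$, and $c=1$ if $n$ is odd.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:rigid}
A proportion at least $2^{-n}$ of the $f\in\cF(k)$ are $m$-rigid for some $m\mid m_0$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:moment} and Corollary \ref{cor:cheb}, it suffices to treat an $f$ with $r(f)\leq1$ for which every character of $W/\{\pm1\}$ is some $\chi_p$ with $p\in\cP$. If $r(f)=1$ then $f$ is $1$-rigid, since all positive definite triples have the same class. So assume that $r(f)=0$.

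\smallskip\noindent\emph{Step 1: the obstruction.}
Let $\Cl^+$ be the narrow class group of $K$ and put $C=\Cl^+/2\Cl^+\cong\F_2^d$. Let $\fd=(f'(\theta))$. For a fractional ideal $\fb$, the definition of $\Cl^+$ gives
\begin{equation}\label{eq:obstruction}
\begin{gathered}
\text{some $\alpha$ has $b_\alpha$ positive definite and $(\alpha)\fb^{-1}$ the square of an ideal}\\
\text{if and only if $[\fb]=[\fd]$ in $C$.}
\end{gathered}
\end{equation}
When such $\alpha$ exist, their classes form a coset of the group $S\subseteq W$ of totally positive classes. Since $r(f)=0$, we have $[\fd]\neq0$.

We recall why $\#S=2^d$. Let $E$ be the unit group and $E^+$ the totally positive units. Sending $\beta\in S$ to the ideal class of the square root of $(\beta)$ has kernel $E^+/E^2$, and has the same image as $\Cl^+[2]\to\Cl$. The latter map has kernel of order $2^n/[E:E^+]=[E^+:E^2]$. So $\#S=\#\Cl^+[2]=2^d$.

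Let $T\subseteq W$ consist of the $\gamma$ for which $K(\sqrt\gamma)/K$ is unramified at all finite places. Class field theory identifies $C$ with the character group of $T$. For a useful prime $p$, it sends $[\fp]=[\fp']$ to $\chi_p|_T$.

\smallskip\noindent\emph{Step 2: the choice of $m$.}
We have $-1\notin S$, and $-1\notin T$ because $2$ is unramified in $K$. So $S$ and $T$ embed in $W/\{\pm1\}$ as subspaces of the same dimension $d$. Two such subspaces have a common complement. Hence there is a projection of $W/\{\pm1\}$ onto $T$ that restricts to an isomorphism on $S$. Since $[\fd]\neq0$, some basis of $C$ has sum $[\fd]$. Pull it back along the projection and realize the resulting characters by useful primes $p_1,\ldots,p_d\in\cP$. Then:
\begin{enumerate}
\item[(a)] $[\fp_1],\ldots,[\fp_d]$ is a basis of $C$ with sum $[\fd]$;
\item[(b)] $(\chi_{p_1},\ldots,\chi_{p_d})\colon S\to\{\pm1\}^d$ is an isomorphism.
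\end{enumerate}
Put $m=p_1\cdots p_d$.

\smallskip\noindent\emph{Step 3: a single class.}
By (a) and \eqref{eq:obstruction}, the positive definite classes whose valuation is odd exactly at $\fp_1,\ldots,\fp_d$ form a coset of $S$. Let $\alpha$ be in this coset and let $p=p_i$. The form $b_\alpha$ on $K_p=K_\fp\times K_{\fp'}$ is an orthogonal sum $pU\perp U'$ with $U$ and $U'$ unimodular. Such a space contains a self-dual lattice if and only if its second residue form $U\bmod p$ is hyperbolic.

Here $U\bmod p$ is a plane of the shape $\Tr_{\F_{p^2}/\F_p}(uxy)$, and its determinant is a constant times the norm of $u$. Multiplying $\alpha$ by $\beta\in S$ therefore switches between the hyperbolic and the anisotropic plane exactly when $\chi_p(\beta)=-1$. By (b), \emph{exactly one} class $\alpha_0$ in the coset admits a self-dual lattice at every $p_i$.

This class gives (R1). At $p\mid m$, take a fractional ideal $\fa$ of $K_\fp$ with dual $p^{-1}\fa$. An isotropic line of $p^{-1}\fa/\fa$ gives a self-dual lattice between the two, and this lattice is stable under $p\theta$. On $K_{\fp'}$ take the self-dual fractional ideal. At all other primes use Lemma \ref{lem:local}. These lattices glue to a unimodular lattice, which is odd as before.

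For (R2), let $X\in m^{-1}\Sym_n(\Z)$ have $f_X=f$ and class $\alpha$. By Lemma \ref{lem:local}, the valuations of $\alpha$ are even away from $m$. Let $\varepsilon_i,\varepsilon_i'\in\F_2$ be their parities at $\fp_i,\fp_i'$. By \eqref{eq:obstruction} we have $\sum_i(\varepsilon_i+\varepsilon_i')[\fp_i]=[\fd]$, so (a) forces $\varepsilon_i+\varepsilon_i'=1$ for every $i$.

Let $c_X$ be the product of the $p_i$ with $\varepsilon_i'=1$. The determinant of $b_\alpha$ is a square, and its valuation at $p_i$ has the parity of $(n-2)\varepsilon_i'$. So $c_X=1$ if $n$ is odd. If $n$ is even, then the form $c_XI$ is rationally equivalent to $I$, because $c_X$ is a sum of two squares. In both cases $c_X\alpha$ lies in the coset above and its form admits a self-dual lattice at every prime. Hence $c_X\alpha=\alpha_0$. The classes of two such matrices thus differ by a positive divisor $c$ of $m$, with $c=1$ for odd $n$. This is (R2).
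\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:signed}}\label{sec:proof}
Two things remain to be shown for most rigid $f$. The lattice in (R1) can be taken to be $\Z^n$, with a matrix of small $\phi$ and positive off-diagonal entries. Also, different matrices with small $\phi$ have well separated values of $\phi$. The $2^t$ lattices provided by $\cQ$ allow us to arrange both at once.

\subsection{Existence of a matrix with nearly constant diagonal}
Let $\cL$ be the space of odd unimodular lattices in Euclidean $\R^n$. It carries a probability measure $\nu$: choose $\Lambda_j$ with probability proportional to $1/\#\Ort(\Lambda_j)$ and apply a Haar random orthogonal matrix. This is the invariant measure under the identification
\[
\cL=\SO_n(\Q)\backslash\SO_n(\A)/\SO_n(\widehat\Z).
\]
For odd $q$, fix $a_q\in\SO_n(\Q_q)$ that takes $\Z_q^n$ to a neighbor. Let $T_q$ be the operator on $L^2(\cL,\nu)$ that averages over $q$-neighbors. These operators are commuting contractions.

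\begin{lemma}\label{lem:mixing}
If $\psi\in L^2(\cL,\nu)$ has mean zero, then $\|T_q\psi\|\to0$ as $q\to\infty$ through primes $q\equiv1\bmod4$.
\end{lemma}
\begin{proof}
For $n\neq4$ the group $\SO_n$ is absolutely almost simple. Let $\psi_1,\psi_2\in L^2(\cL,\nu)$ be $\SO_n(\R)$-finite and orthogonal to all automorphic characters. Then \cite[Theorem 1.11]{gmo} gives $\langle\psi_1,g\psi_2\rangle\to0$ as $g\to\infty$ in $\SO_n(\A)$. The genus of $\Z^n$ is a single spinor genus \cite{omeara}, so the only automorphic character that is trivial on $\SO_n(\widehat\Z)$ is the constant one. The orthogonality condition therefore just means that $\psi_1$ and $\psi_2$ have mean zero. Thus $\langle\psi_1,T_q\psi_2\rangle=\langle\psi_1,a_q\psi_2\rangle\to0$. The functions of mean zero are a Hilbert sum of finite-dimensional $\SO_n(\R)$-isotypic spaces, each preserved by the $T_q$. The claim follows.

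For $n=4$, identify $\Z^4$ with the quaternions with integer coordinates. Every lattice in $\cL$ is $u\Z^4v^{-1}$ for unit quaternions $u$ and $v$. The $q$-neighbors of $\Z^4$ are the lattices $a\Z^4b^{-1}$ with $a,b\in\Z^4$ of norm $q$, each occurring equally often. So $T_q$ lifts to the tensor square of the operator on $L^2(\mathrm{SU}_2)$ that averages over right translation by the $a/\sqrt q$. This operator vanishes on odd functions. On even functions of mean zero it has norm at most $2\sqrt q/(q+1)$, by the theorem of Lubotzky, Phillips and Sarnak \cite{lps}.
\end{proof}

If $X$ is self-adjoint and integral on $\Lambda\otimes\Z_q$ with $f_X\in\cF_q$, then Lemma \ref{lem:local} gives a unique $q$-neighbor that is stable at $q$. Write $\ell_q(X)$ for its isotropic line, which depends only on $X\bmod q^2$. By invariance under $\SO(\Lambda\otimes\Z_q)$, this line is uniformly distributed when $X$ is Haar random subject to $f_X\in\cF_q$.

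\begin{lemma}\label{lem:exist}
Fix $t\geq1$, $0<\delta\leq1$ and $m\mid m_0$. Let $\cQ$ consist of $t$ primes $q\equiv1\bmod4$ that are sufficiently large in terms of $n$, $t$ and $\delta$. Then the number of $m$-rigid $f\in\cF(k)$ that are not the characteristic polynomial of a matrix in $m^{-1}\Sym_n(\Z)\cap k\Omega^+(\delta)$ is
\[
\ll\frac{\#\cF(k)}{2^t\delta^{n-1}} .
\]
\end{lemma}
\begin{proof}
Consider a lattice $\Lambda$ with an isotropic line $\ell_q$ for each $q\in\cQ$. For $J\subseteq\cQ$, let $\Lambda^J$ be obtained by passing to the corresponding neighbor at every $q\in J$. For a pair $(\Lambda,X)$ as in (R1) we take $\ell_q=\ell_q(X)$. Call the pair \emph{bad} if no $\Lambda^J$ has an orthonormal basis in which the matrix of $X$ lies in $k\Omega^+(\delta)$. Each $f$ to be counted gives $2^t$ pairwise non-isomorphic bad pairs $(\Lambda^J,X)$. It therefore suffices to show that each $\Lambda_j$ carries $O(\sigma k^N\delta^{1-n})$ bad operators.

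Retain only the conditions that $mX$ is integral, that $X/k$ has spectrum in $D$, and that $f_X\in\cF_q$ for $q\in\cQ$. By \eqref{eq:qdensity} there are $O(2^t\sigma k^N)$ such $X$. As $k\to\infty$, the matrix $X/k$ and the lines $\ell_q(X)$ become independent and uniform. For given lines, badness is a semialgebraic condition on $X/k$. We may thus compute its probability in the limiting distribution, where the eigenbasis is Haar random and independent of the spectrum $\lambda$.

Use coordinates in which $X/k=\diag(\lambda)$ and average over $j$, which changes probabilities by bounded factors. Then $\Lambda$ has law $\nu$ and the lines are independent and uniform. The pair is bad when no $\Lambda^J$ lies in
\[
\mathcal{E}_\lambda=\{U\Z^n:U\in\Ort_n(\R),\ U^\T\diag(\lambda)U\in\Omega^+(\delta)\}.
\]
By Lemma \ref{lem:real}, $\rho=\nu(\mathcal{E}_\lambda)\gg\delta^{n-1}$.

Adelically, $\Lambda^J$ is represented by $g\prod_{q\in J}a_q$ for a Haar random $g$. By right invariance, each $\Lambda^J$ has law $\nu$, and $\Lambda^{J'}$ arises from $\Lambda^J$ by independent uniform neighbor steps at the primes of the symmetric difference $J\triangle J'$. Put $\psi_\lambda=\mathbf 1_{\mathcal{E}_\lambda}-\rho$. For $J\neq J'$, the events $\Lambda^J\in\mathcal{E}_\lambda$ and $\Lambda^{J'}\in\mathcal{E}_\lambda$ then have covariance
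\[
\Bigl\langle\psi_\lambda,\prod_{q\in J\triangle J'}T_q\psi_\lambda\Bigr\rangle\leq\sum_{q\in\cQ}\|T_q\psi_\lambda\| .
\]
By Chebyshev's inequality, the probability that none of the $2^t$ events occurs is at most
\[
\frac1{2^t\rho}+\frac1{\rho^2}\sum_{q\in\cQ}\|T_q\psi_\lambda\| .
\]
By Lemma \ref{lem:mixing} and dominated convergence, the average of the second term over $\lambda$ tends to zero as $\min\cQ\to\infty$. So the proportion of bad operators is $O(2^{-t}\delta^{1-n})$, as required.
\end{proof}

\subsection{Separation}
\begin{lemma}\label{lem:denominator}
Let $f$ be $m$-rigid and let $X,Y,G$ be as in \textnormal{(R2)}. For $q\in\cQ$, the lattice $G\Z_q^n$ is either $\Z_q^n$ or its neighbor along $\ell_q(X)$. If $J\subseteq\cQ$ is the set of primes of the second kind, then $m^{2n}(\prod_{q\in J}q)\,G$ is integral.
\end{lemma}
\begin{proof}
For $p\nmid m$ the lattice $G\Z_p^n$ is self-dual and $X$-stable, so Lemma \ref{lem:local} applies. For $p\mid m$, the ring $R=\Z_p[X]$ is a product of discrete valuation rings. Put $L=\Z_p^n$ and $L'=GL$, and consider the $R$-lattices $M=RL$ and $M'=RL'$. Both $L$ and $L'$ are stable under $pX$, so $p^{n-1}M\subseteq L$ and $p^{n-1}M'\subseteq L'$.

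The form is integral on $L'$, so $\fb=p^{n-1}M'$ is contained in its dual $\fb^\vee$. Also $M^\vee\subseteq L\subseteq M$. On each factor of $R$ the fractional ideals are totally ordered, and $\fb\supsetneq M$ there would give the contradiction $\fb\subseteq\fb^\vee\subseteq M^\vee\subseteq M$. Hence $\fb\subseteq M$, and $L'\subseteq M'\subseteq p^{2-2n}L$.
\end{proof}

The entries of $G$ are bounded by $\sqrt m$. So $G$ lies in a finite set that depends only on $n$ and $\cQ$, and there are $O(1)$ possibilities with $J=\emptyset$.

\begin{lemma}\label{lem:ties}
Fix $m\mid m_0$ and $0<\eta\leq\delta\leq1$. Consider the $m$-rigid $f\in\cF(k)$ that are the characteristic polynomial of two matrices $X,Y\in m^{-1}\Sym_n(\Z)\cap k\Omega(2\delta)$ which are not conjugate by a signed permutation and satisfy $|\phi(X)-\phi(Y)|\leq\eta k$. Their number is
\[
\ll\Bigl(2^t\delta^{n-1}\Bigl(\delta+\sum_{q\in\cQ}\frac1q\Bigr)+C_\cQ\,\eta\Bigr)\#\cF(k),
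\]
where $C_\cQ$ depends only on $n$ and $\cQ$.
\end{lemma}
\begin{proof}
We count the possible $X$. By \eqref{eq:qdensity}, for a fixed bounded semialgebraic set $\mathcal{R}$, the number of $X\in m^{-1}\Sym_n(\Z)\cap k\mathcal{R}$ with $f_X\in\cF_q$ for all $q\in\cQ$ is
\begin{equation}\label{eq:region}
O\bigl(2^t\sigma\vol(\mathcal{R})k^N\bigr)+o(k^N).
\end{equation}
Let $V_0\subseteq\Sym_n(\R)$ be the space of matrices with constant diagonal. It has codimension $n-1$, and $\Omega(2\delta)$ is a bounded set within distance $O(\delta)$ of it. Write $Y=G^{-1}XG$ with $G^\T G=cI$, and let $J$ be as in Lemma \ref{lem:denominator}. There are three cases.

\smallskip\noindent\emph{Case 1: $J$ is empty.}
The orthogonal complement of $V_0$ is the space of traceless diagonal matrices. If $GV_0G^{-1}=V_0$, then the orthogonal matrix $G/\sqrt c$ would normalize the diagonal matrices and so be a signed permutation, which is excluded. Hence $V_0\cap GV_0G^{-1}$ has codimension at least $n$. There are $O(1)$ choices of $G$, and $X/k$ is within $O(\delta)$ of this intersection. By \eqref{eq:region}, this case gives $O(2^t\delta^n\sigma k^N)$ matrices.

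\smallskip\noindent\emph{Case 2: $J$ contains a prime $q$, and some column of $G$ is a multiple of a standard basis vector $e_i$.}
That column is $\pm\sqrt c\,e_i$, so $c=1$ and $e_i$ lies in both $\Z_q^n$ and its neighbor along $\ell_q(X)$. Thus $\ell_q(X)$ is orthogonal to $e_i$. This holds for a proportion $O(1/q)$ of the isotropic lines. Since $\vol\Omega(2\delta)\ll\delta^{n-1}$, this case gives $O(2^t\delta^{n-1}\sigma k^N\sum_q1/q)$ matrices.

\smallskip\noindent\emph{Case 3: no column of $G$ is a multiple of a standard basis vector.}
The matrices $X$ and $Y$ have equal trace, so $|X_{ii}-Y_{jj}|\leq\eta k$ for some $i$ and $j$. With $g_j$ the $j$th column of $G$, we have $X_{ii}-Y_{jj}=e_i^\T Xe_i-g_j^\T Xg_j/c$. This is a nonzero linear functional of $X$ from a finite list that depends only on $n$ and $\cQ$. By \eqref{eq:region}, this case gives at most $C_\cQ\eta\sigma k^N$ matrices.

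\smallskip
Now use \eqref{eq:count}.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We choose the parameters in the following order, all in terms of $n$. First take a large constant $C_0$. Next take $t$ large and define $\delta$ by $2^t\delta^{n-1}=C_0$, so that $C_0\delta$ is small. Then let $\cQ$ consist of $t$ primes $q\equiv1\bmod4$ outside $\cP$, so large that Lemma \ref{lem:exist} applies and $C_0\sum_q1/q$ is small. Finally take $\eta\leq\delta$ so that $C_\cQ\eta$ is small.

With these choices, the exceptional sets of Lemmas \ref{lem:exist} and \ref{lem:ties}, summed over $m\mid m_0$, make up a proportion at most $2^{-n-1}$ of $\cF(k)$. By Proposition \ref{prop:rigid}, there remain $\gg k^N$ polynomials $f$ that are $m$-rigid for some $m$ and not exceptional.

For such $f$ and $m$, consider the finite set
\[
\mathcal{N}=\{X\in m^{-1}\Sym_n(\Z):f_X=f\text{ and }X_{ij}\geq0\text{ for }i\neq j\}.
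\]
It contains a matrix with $\phi\leq\delta k$. Let $X\in\mathcal{N}$ minimize $\phi$. Any $Y\in\mathcal{N}$ with $\phi(Y)\leq\phi(X)+\eta k$ lies in $k\Omega(2\delta)$. As $f$ is not exceptional, such a $Y$ is conjugate to $X$ by a signed permutation.

For each integer $0\leq j\leq\eta k$ put
\[
Z=mX+sI,\qquad s=j-m\min_iX_{ii}.
\]
This is a symmetric matrix of integers between $0$ and $3m_0k$. Let $Z'$ be a symmetric integer matrix that is cospectral with $Z$. Then $Y=(Z'-sI)/m$ lies in $m^{-1}\Sym_n(\Z)$ and has characteristic polynomial $f$. By (R2) and Lemma \ref{lem:denominator}, we have $Z'=Q^\T ZQ$ with $Q=G/\sqrt c$ in a finite set $\Gamma_n$ that depends only on $n$. For odd $n$ we have $c=1$, so $Q$ is rational. Thus $Z$ has property (2).

Suppose in addition that $Z'$ is nonnegative. Then $Y\in\mathcal{N}$ and
\[
\min_iY_{ii}\geq-s/m\geq\min_iX_{ii}-\eta k .
\]
So $\phi(Y)\leq\phi(X)+\eta k$, and $Z'$ is conjugate to $Z$ by a signed permutation. Taking absolute values of all entries removes the signs. Thus $Z$ has property (1).

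There are $\gg k^{N+1}$ pairs $(f,j)$. Each $Z$ arises from $O(k)$ of them, because $(Z,m,s)$ determines $(f,j)$ and $|s|\ll k$. This gives $\gg k^N$ different matrices $Z$, of which only $O(k^{N-1})$ have a zero entry. Replacing $k$ by $\lfloor k/(3m_0)\rfloor$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Repeat the preceding proof without the condition $X_{ij}\geq0$ in the definition of $\mathcal{N}$. This yields $\gg k^N$ symmetric integer matrices $Z$ with nonnegative diagonal and entries of absolute value at most $k$. Each is determined by its spectrum, up to signed permutation, among all symmetric integer matrices with nonnegative diagonal. The matrices $Z-kI$ have entries in $\{-k,\ldots,k\}$. If $Z'$ is a cospectral mate of $Z-kI$ with such entries, then $Z'+kI$ has nonnegative diagonal and is cospectral with $Z$. The claim follows.
\end{proof}

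\section{Proofs for the application and for dimension two}\label{sec:other}
\begin{proof}[Proof of Corollary \ref{cor:spectra}]
There are $k^N$ matrices in total. At least $c_nk^N$ of them have property (1) of Theorem \ref{thm:main}, and at most $n!$ of those share a spectrum. Their characteristic polynomials have height $O(k)$, and there are $O(k^N)$ monic integer polynomials of such height.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Put $z=X_{11}-X_{22}+2iX_{12}\in\Z[i]$. The spectrum of $X$ is determined by its trace and $|z|$. Conjugation by a signed permutation replaces $z$ by $\pm z$ or $\pm\bar z$.

Fix a small $\varepsilon>0$. By Hecke's theorem on Gaussian primes in sectors \cite{hecke}, the sum of $|\pi|^{-2}$ over Gaussian primes with $0<\arg\pi<\varepsilon$ diverges. For finitely many such primes, the events $\pi\mid z$ are asymptotically independent with probabilities $|\pi|^{-2}$. Hence, with probability tending to one, $z$ is divisible by one of them.

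The Gaussian integer $z'=z\bar\pi/\pi$ satisfies $|z'|=|z|$ and $z'\equiv z\bmod2$. It therefore belongs to a symmetric integer matrix $X'$ with the same trace and spectrum as $X$. Moreover, $z'$ arises from $z$ by a nontrivial rotation through an angle less than $2\varepsilon$. Outside an event of probability $O(\varepsilon)+o(1)$, it follows that $z'\notin\{\pm z,\pm\bar z\}$ and that $X'$ has entries in $\{1,\ldots,k\}$. Let $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abrams}
A.~Abrams, Z.~Landau, J.~Pommersheim, and N.~Srivastava.
\newblock On eigenvalue gaps of integer matrices.
\newblock arXiv:2212.07032, 2022.

\bibitem{bender}
E.~A. Bender.
\newblock Characteristic polynomials of symmetric matrices.
\newblock {\em Pacific Journal of Mathematics}, 1968.

\bibitem{bg}
M.~Bhargava and B.~H. Gross.
\newblock The average size of the 2-Selmer group of Jacobians of hyperelliptic curves having a rational Weierstrass point.
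\newblock In {\em Automorphic Representations and $L$-functions}. Tata Institute of Fundamental Research, 2013.

\bibitem{bsw}
M.~Bhargava, A.~Shankar, and X.~Wang.
\newblock Squarefree values of polynomial discriminants I.
\newblock {\em Inventiones Mathematicae}, 2022. arXiv:1611.09806.

\bibitem{chenevier}
G.~Chenevier.
\newblock Statistics for Kneser $p$-neighbors.
\newblock {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 2022. arXiv:2104.06846.

\bibitem{dummit}
D.~S. Dummit and J.~Voight.
\newblock The 2-Selmer group of a number field and heuristics for narrow class groups and signature ranks of units.
\newblock {\em Proceedings of the London Mathematical Society}, 2018.

\bibitem{estes}
D.~R. Estes and R.~M. Guralnick.
\newblock Minimal polynomials of integral symmetric matrices.
\newblock {\em Linear Algebra and its Applications}, 1993.

\bibitem{gmo}
A.~Gorodnik, F.~Maucourant, and H.~Oh.
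\newblock Manin's and Peyre's conjectures on rational points and adelic mixing.
\newblock {\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 2008. arXiv:math/0601127.

\bibitem{hecke}
E.~Hecke.
\newblock Eine neue Art von Zetafunktionen und ihre Beziehungen zur Verteilung der Primzahlen II.
\newblock {\em Mathematische Zeitschrift}, 1920.

\bibitem{kac}
M.~Kac.
\newblock Can one hear the shape of a drum?
\newblock {\em The American Mathematical Monthly}, 1966.

\bibitem{koval}
I.~Koval and M.~Kwan.
\newblock Exponentially many graphs are determined by their spectrum.
\newblock {\em The Quarterly Journal of Mathematics}, 2024.

\bibitem{lps}
A.~Lubotzky, R.~Phillips, and P.~Sarnak.
\newblock Hecke operators and distributing points on the sphere I, II.
\newblock {\em Communications on Pure and Applied Mathematics}, 1986 and 1987.

\bibitem{lvov}
N.~Lvov and A.~Van~Werde.
\newblock On the satisfaction frequency of spectral characterization conditions.
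\newblock arXiv:2603.26932, 2026.

\bibitem{mazur}
B.~Mazur and K.~Rubin.
\newblock Ranks of twists of elliptic curves and Hilbert's tenth problem.
\newblock {\em Inventiones Mathematicae}, 2010.

\bibitem{merai}
L.~M\'erai and I.~E. Shparlinski.
\newblock Number of characteristic polynomials of matrices with bounded height.
\newblock arXiv:2310.09052, 2023.

\bibitem{omeara}
O.~T. O'Meara.
\newblock {\em Introduction to Quadratic Forms}.
\newblock Springer, 1963.

\bibitem{sw}
A.~Shankar and X.~Wang.
\newblock Rational points on hyperelliptic curves having a marked non-Weierstrass point.
\newblock {\em Compositio Mathematica}, 2018.

\bibitem{siad}
A.~Siad.
\newblock Monogenicity and 2-torsion in the class group of number fields of odd degree.
\newblock arXiv:2011.08834.

\bibitem{vandam}
E.~R. van Dam and W.~H. Haemers.
\newblock Which graphs are determined by their spectrum?
\newblock {\em Linear Algebra and its Applications}, 2003.

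\bibitem{vw-exact}
A.~Van~Werde.
\newblock Exact cospectrality probabilities for uniform random matrices.
\newblock arXiv:2602.00233, 2026.

\bibitem{vw-field}
A.~Van~Werde.
\newblock Finding all cospectral mates over a number field.
\newblock arXiv:2608.12410, 2026.

\bibitem{vu}
V.~Vu.
\newblock Recent progress in combinatorial random matrix theory.
\newblock {\em Probability Surveys}, 2021.

\bibitem{wangyu}
W.~Wang and T.~Yu.
\newblock Square-free discriminants of matrices and the generalized spectral characterizations of graphs.
\newblock arXiv:1608.01144, 2016.

\bibitem{wangzhao}
W.~Wang and D.~Zhao.
\newblock Almost all graphs have no cospectral mate with fixed level.
\newblock arXiv:2509.05781, 2025.

\bibitem{weil}
A.~Weil.
\newblock {\em Adeles and Algebraic Groups}.
\newblock Birkh\"auser, 1982.

\bibitem{wood}
M.~M. Wood.
\newblock Parametrization of ideal classes in rings associated to binary forms.
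\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 2014.

\bibitem{xiang}
Z.~Xiang.
\newblock Almost all graphs are determined by their generalized spectrum.
\newblock arXiv:2610.11047, 2026.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:charsum}}\label{apx}
Each pair $(f,\alpha)$ in the sum corresponds to $2^t$ triples $(\Lambda,b,X)$ over $\Z$, whose forms may be indefinite. Give each of them the weight $|\sum_{p\in\cP}\chi_p(\alpha)|$. By \eqref{eq:count}, it suffices to show that the total weight is $O(2^t\sigma k^N\sqrt{\#\cP})$. Recall that $\alpha\neq\pm1$ means that $\alpha$ is not represented by a rational number.

\smallskip\noindent\emph{Step 1: reduced bases.}
The eigenvectors of $X$ are real and orthogonal for $b$. Replacing the diagonal values of $b$ in an eigenbasis by their absolute values defines a Euclidean norm. For this norm $\Lambda$ has covolume one, $|b(x,y)|\leq|x||y|$ and $|Xx|\leq k|x|$. By Minkowski reduction there is a basis of $\Lambda$ with $|v_1|\leq\cdots\leq|v_n|$ and $\prod_i|v_i|\asymp1$. Let $s_i$ be the least integer power of two with $s_i\geq n|v_i|$, and call $s=(s_1,\ldots,s_n)$ the \emph{shape} of the triple.

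For any integers $0\leq u_{ij}<s_j/s_i$, the basis $v_j'=v_j+\sum_{i<j}u_{ij}v_i$ satisfies $|v_j'|\leq s_j$. The symmetric integer matrices $A_{ij}=b(v_i',v_j')$ and $B_{ij}=b(v_i',Xv_j')$ therefore satisfy
\begin{equation}\label{eq:box}
\det A=\pm1,\qquad|A_{ij}|\leq s_is_j,\qquad|B_{ij}|\leq ks_is_j .
\end{equation}
The pair $(A,B)$ determines the triple, whose only automorphisms are $\pm1$. So each triple of shape $s$ gives $\prod_{i<j}s_j/s_i$ different pairs in \eqref{eq:box}.

\smallskip\noindent\emph{Step 2: constraints on the shape.}
If $s_is_{n+1-i}<1$, then $A$ has a zero block of size $i\times(n+1-i)$ and is singular. If $ks_js_{n-j}<1$, then $A$ and $B$ have a common zero block of size $j\times(n-j)$, and $f=\pm\det(xA-B)$ is reducible. Neither can happen. Since $\prod_is_i\asymp1$, we get
\begin{equation}\label{eq:shape}
s_is_{n+1-i}\asymp1,\qquad s_{j+1}\ll ks_j .
\end{equation}
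With $g=\lfloor n/2\rfloor$, we claim further that
\begin{equation}\label{eq:nontrivial}
ks_g^2\gg1\ \text{ if $n$ is odd},\qquad ks_{g-1}s_g\gg1\ \text{ if $n$ is even}.
\end{equation}

We use a simple observation. Let $U\subseteq K$ be a rational subspace of dimension $l\geq1$ with $\dim(U+\theta U)\leq l+1$. For $x\in U$, each of the successive conditions $\theta x\in U,\ldots,\theta^{l-1}x\in U$ imposes at most one linear equation. So some $x\neq0$ satisfies them all. As $K$ is a field, $x,\theta x,\ldots,\theta^{l-1}x$ is then a basis of $U$.

Let $U_i$ be the span of $v_1,\ldots,v_i$. If $n$ is odd and $ks_g^2<1$, then $U_g+\theta U_g\subseteq U_g^\perp$, which has dimension $g+1$. If $n$ is even, $s_g<1$ and $ks_{g-1}s_g<1$, then $U_{g-1}+\theta U_{g-1}\subseteq U_g^\perp=U_g$. In both cases the observation gives an $x\neq0$ with $b_\alpha(x,\theta^ix)=0$ for $0\leq i\leq n-2$. By Euler's formulas $\alpha x^2$ is then rational, which is excluded. In the remaining case, where $n$ is even and $s_g\geq1$, the claim follows from \eqref{eq:shape}. This proves \eqref{eq:nontrivial}.

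\smallskip\noindent\emph{Step 3: counting triples of a given shape.}
By \eqref{eq:shape}, we have $s_is_j\ll1$ for $i+j\leq n+1$ and $s_is_j\gg1$ for $i+j\geq n+1$. Also $\prod_{i\leq j}s_is_j\asymp1$. So the number of matrices $A$ in \eqref{eq:box} is $\ll\prod_{i\leq j,\,i+j\leq n}(s_is_j)^{-1}$. Moreover $\prod_{i<j}s_i/s_j\asymp\prod_{i+j\leq n}s_is_j$, where the last product is over ordered pairs. Hence the number of $A$, divided by the multiplicity from Step 1, is $O(\Pi(s))$ with
\begin{equation}\label{eq:Pi}
\Pi(s)=\prod_{i\leq j,\ i+j<n}s_is_{j+1}\ll s_1s_2\ll s_1 .
\end{equation}
For $i+j\geq n$ we have $ks_is_j\gg1$ by \eqref{eq:shape}. So the number of matrices $B$ is $\ll k^N\prod_{i\leq j,\,i+j<n}\max(1,1/(ks_is_j))$. The number of triples of shape $s$ is therefore
\[
\ll k^N\prod_{i\leq j,\ i+j<n}F_{i,j},\qquad F_{i,j}=\max\Bigl(s_is_{j+1},\frac{s_{j+1}}{ks_j}\Bigr)\ll1 .
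\]

If $n$ is odd, then $s_{g+1}\asymp1$ and \eqref{eq:nontrivial} gives $F_{1,g}\ll s_1+k^{-1/2}$. If $n$ is even, then $s_{g+1}\asymp1/s_g$, so $F_{1,g}\ll s_1/s_g+1/(ks_g^2)$, while \eqref{eq:nontrivial} gives $F_{1,g-1}\ll s_g^2$. In both cases there are
\begin{equation}\label{eq:cusp}
O\bigl(k^N(s_1+k^{-1/2})\bigr)
\end{equation}
triples of shape $s$.

By \eqref{eq:shape} we have $k^{-n}\ll s_1\ll1$, and there are $O((1+|\log s_1|)^n)$ shapes with a given $s_1$. By \eqref{eq:cusp}, the shapes with $s_1<k^{-1/4}$ contribute total weight $o(k^N)$.

\smallskip\noindent\emph{Step 4: the remaining shapes.}
Fix a shape with $s_1\geq k^{-1/4}$ and fix $A$. Then $B$ ranges over a box with $\asymp k^N$ points and all sides at least $k^{1/2}$. So $B$ is asymptotically equidistributed modulo any fixed integer, uniformly in $s$ and $A$. By \eqref{eq:qdensity}, the conditions at the primes of $\cQ$ have density at most $2^t\sigma$.

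For $p\in\cP$, the value $\chi_p(\alpha)$ depends only on $(A,B)\bmod p$. Indeed, when $p$ is useful, $\Lambda/p\Lambda$ is free of rank one over $\F_p[x]/(f)$, and its form is $b_{\bar\alpha}$ for a unit $\bar\alpha$ that is well defined modulo squares.

This function of $B\bmod p$ has mean zero. To see this, fix a polynomial modulo $p$ with the factorization type of a useful prime. Since $\pm1$ are squares modulo $p$, the form $b_{\bar\alpha}$ is isometric to $A\bmod p$ for exactly two classes $\bar\alpha$: the one that is a square in both factors, and the one that is a square in neither. They have opposite values of $\chi_p$. Each corresponds to a single $\Ort(A)(\F_p)$-orbit of matrices $B$ with a stabilizer of order four, so the two occur equally often.

By the Chinese remainder theorem, the values $\chi_p$ are asymptotically independent of each other and of the conditions at $\cQ$. By the Cauchy--Schwarz inequality, the limiting mean of $|\sum_{p\in\cP}\chi_p|$ is at most $\sqrt{\#\cP}$. The triples of shape $s$ thus have total weight $O(\Pi(s)\,2^t\sigma k^N\sqrt{\#\cP})$. By \eqref{eq:Pi}, the sum of $\Pi(s)$ over all shapes is $O(1)$. This proves the lemma. \qed

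\end{document}
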